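# Misspecified Regression under Covariate Shift: The Optimal Approximation Factor and Its Computational Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression with a class $\mathcal F$ that approximates the regression function to within $\varepsilon$ everywhere. The test covariates come from an unknown distribution whose density ratio against the training covariates is at most $\nu$. Least squares can then have test risk of order $\nu\varepsilon^2$, however large the sample. Amortila, Cao and Krishnamurthy reduced this to $17\varepsilon^2$ for finite classes. They asked for the optimal constant, for a treatment of infinite classes, and for an efficient method.

We show that the optimal constant is the squared norm of a conditional centering operator. It equals $4(1-1/\nu)^2$ for $\nu\ge3.742\ldots$ and is affine in $\nu$ below that value. One estimator attains it for all $\nu$ and $\varepsilon$, including over infinite classes. We also show that polynomially many calls to a convex-loss ERM oracle cannot improve on order $\nu\varepsilon^2$. For $\ell_1$-bounded linear predictors in dimension $d$, a constant factor is attainable in time $(d/\varepsilon)^{O(\log\nu)}$, and it requires statistical query complexity $d^{\Omega(\log\nu)}$. Our method adapts the conditional-bias decomposition of Simchowitz, Ajay, Agrawal and Krishnamurthy.

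## 1 Introduction

A misspecified model must make errors somewhere, and least squares places them according to the training distribution. It may accept a large error on a rare subpopulation in exchange for a small gain elsewhere. A covariate shift toward that subpopulation magnifies the error, even when the class contains a predictor that is accurate everywhere.

Amortila, Cao and Krishnamurthy [2024] call this *misspecification amplification*. Their disagreement-based regression (DBR) avoids it for finite classes, with test risk
$$17\varepsilon^2+O\big(\nu\log(|\mathcal F|/\delta)/n\big).$$
They leave open the best constant in front of $\varepsilon^2$, called the *approximation factor*. They also ask about infinite classes, other notions of misspecification, and efficient or oracle-efficient procedures. To our knowledge these questions have remained open.

**Example 1.1.** A score is trained on a whole hospital and used in a ward that supplies one percent of the patients, so $\nu=100$. Some model in the class is within $0.05$ of the truth for every patient. Up to sampling error, least squares can have root mean squared error near $0.5$ in the ward, while the DBR bound is $0.21$. We show that the best possible guarantee is exactly $0.099$.

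**Contributions.**

- We determine the optimal approximation factor for every $\nu$ (Theorems 1 and 2). The estimator uses neither $\nu$ nor $\varepsilon$ and applies to infinite classes. As $\nu\to\infty$ the factor tends to $4$, and to $9$ for learners that must output a member of $\mathcal F$.
- We identify the optimal factor for other measures of error and misspecification, including every $L_q$ norm with $1\le q<\infty$ (Theorem 3).
- We show that oracle efficiency is impossible with convex losses and possible with a nonconvex one (Theorem 4). For linear classes we give a quasi-polynomial algorithm and a statistical query lower bound with the same order of exponent (Theorem 5).

**Proof Techniques.** We start from the analysis of additive predictors $f(x)+g(y)$ by Simchowitz et al. [2023]. They split the error using a conditional bias, so that the two pieces pay different density ratios. They then control the expensive piece by comparing the fit with a competitor whose complex component has absorbed that bias. Their *conditional completeness* assumption makes this competitor available to ERM.

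We treat the misspecification itself as the complex component. Its conditionally centered part is bounded, so no shift can amplify it. What remains is a conditional bias, which can be learned at the rate of $\mathcal F$.

Our setting supplies neither a second feature nor completeness. As the feature we use the disagreement between the prediction and a reference function in $\mathcal F$. In place of completeness we use a sequential fit that no bias correction can improve. This also avoids their remainder term, the squared Dudley integral of the complex class. For the ball $\{|g|\le\varepsilon\}$, that term would bring back $\nu\varepsilon^2$.

**Related Work.** Without shift, the factor $1$ is attained by sharp oracle inequalities [Rakhlin et al., 2017]. Ma et al. [2023] obtain optimal rates under bounded density ratios for well-specified kernel regression. Agarwal and Zhang [2022] control regret over a given class of reweightings, whereas we allow all bounded ones. Amplification of uniform approximation error is also a central obstacle in reinforcement learning [Du et al., 2020].

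Our gap between proper and improper learners parallels the factors $3$ and $2$ for density estimation in total variation [Bousquet et al., 2019]. The sequential fit is an instance of defensive forecasting [Vovk et al., 2005]. Its guarantee is a form of multicalibration [Hébert-Johnson et al., 2018; Gupta et al., 2022], and the iteration behind Theorem 4(b) is the usual boosting argument from that literature. We claim no novelty for these devices.

## 2 Theoretical Setup

We observe independent copies of $(x,z)\sim P$ and write $h_\star(x)=\mathbb E[z\mid x]$. We assume the usual measurability conditions on $\mathcal F$, which hold for example when it is countable.

**Assumption 2.1 (Boundedness).** We have $|z|\le1$, and every $f\in\mathcal F$ takes values in $[-1,1]$.

**Assumption 2.2 (Uniform misspecification).** We have $h_\star=f_\star+g_\star$, where $f_\star\in\mathcal F$ and $|g_\star|\le\varepsilon\le2$.

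**Assumption 2.3 (Covariate shift).** The test covariates have an unknown law $Q$ with $dQ/dP_x\le\nu$.

**Distribution Shift.** The test risk is $\mathcal R_{\rm test}(h)=\mathbb E_Q(h-h_\star)^2$. Its worst case over $Q$ is $\|h-h_\star\|_{(\nu)}^2$, where
$$\|u\|_{(\nu)}^2:=\sup_{0\le w\le\nu,\ \mathbb Ew=1}\mathbb E[wu^2]=\min_{\tau\ge0}\big\{\tau^2+\nu\,\mathbb E(u^2-\tau^2)_+\big\}.\tag{2.1}$$
The second expression is the dual formula for conditional value at risk [Rockafellar and Uryasev, 2002]. This norm depends only on the law of $|u|$ and does not increase under conditional expectation. It is at most $\min\{\|u\|_\infty,\sqrt\nu\|u\|_2\}$.

**Conditional Bias.** Given a bounded random variable $g$ and a feature $y$, we call $\beta=\mathbb E[g\mid y]$ the conditional bias and $g-\beta$ the centered part.

**Notation.** The letter $c$ denotes universal constants that may change from line to line. Throughout, $n\ge2$ and $\delta\in(0,1/2]$. The soft threshold is $S_e(t)=\operatorname{sign}(t)(|t|-e)_+$. We write $\mathcal M(\gamma)$ for the largest log covering number of $\mathcal F$ at scale $\gamma$, in the sup norm on $2n$ points, with centers in $\mathcal F$.

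## 3 Results

Let $a_0=0.2672\ldots$ be the root in $(0,1/2)$ of $4(1-a)^2(1-2a)=1$, and define
$$\alpha(\nu)=\begin{cases}1+8a_0^2(1-a_0)(\nu-1),&1\le\nu\le1/a_0,\\[2pt] 4(1-1/\nu)^2,&\nu\ge1/a_0.\end{cases}$$
In both cases $1\le\alpha(\nu)\le4-3/\nu$.

**Lemma 3.1.** The maximum of $\|g-\mathbb E[g\mid y]\|_{(\nu)}^2$ over all pairs $(g,y)$ with $|g|\le1$ is $\alpha(\nu)$.

Hence, for any predictor $h$ and any feature $y$, with $\beta=\mathbb E[g_\star\mid y]$,
$$\|h-h_\star\|_{(\nu)}\le\sqrt{\alpha(\nu)}\,\varepsilon+\sqrt\nu\,\|h-f_\star-\beta\|_2.\tag{3.1}$$
The unbounded coefficient $\sqrt\nu$ multiplies only the error in recovering $f_\star$ up to a conditional bias. The next two theorems show that the first term in (3.1) is the true cost of misspecification.

### 3.1 The Optimal Factor

**Theorem 1.** There is an estimator $\hat h$, depending only on $\mathcal F$ and $2n$ observations, with the following property. Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$, simultaneously for all $\nu\ge1$,
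$$\|\hat h-h_\star\|_{(\nu)}\le\sqrt{\alpha(\nu)}\,\varepsilon+c\inf_{\gamma>0}\left\{\gamma+\sqrt{\frac{\nu\,(\mathcal M(\gamma)+\log(n/\delta))}{n}}\right\}.$$
If $\mathcal F$ is finite, then on the same event
$$\|\hat h-h_\star\|_{(\nu)}^2\le4\varepsilon^2+\frac{c\,\nu\log(n|\mathcal F|/\delta)}{n}.$$

When $\mathcal M(\gamma)=O(\gamma^{-p})$, the squared statistical term has order $(\nu/n)^{2/(2+p)}+\nu\log(n/\delta)/n$, for every $p>0$.

**Theorem 2.** Fix $\nu\ge1$, $\varepsilon\in(0,1/2]$, $\rho>0$ and any $n$. There are a covariate law $P_x$ and a class of two functions such that every learner has
$$\mathbb E\,\mathcal R_{\rm test}(\hat h)\ge(1-\rho)\,\alpha(\nu)\,\varepsilon^2$$
on some instance satisfying Assumptions 2.1–2.3. This holds even if the learner knows $(P_x,\nu,\varepsilon)$ and receives $n$ unlabeled test covariates along with its $n$ training examples.

Thus no factor below $\alpha(\nu)$ is compatible with a statistical term that vanishes uniformly over distributions.

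### 3.2 Comparison with Disagreement-Based Regression

DBR is *proper*: it returns a member of $\mathcal F$. That restriction has a price.

**Proposition 3.2.**

(a) For finite $\mathcal F$ and known $\varepsilon$, there is a proper learner using $2n$ observations such that, with probability at least $1-\delta$, for all $\nu$,
$$\|\hat f-h_\star\|_{(\nu)}\le3\varepsilon+c\sqrt{\nu\log(|\mathcal F|/\delta)/n}.$$

(b) For $\nu\ge9$, $\varepsilon\in(0,1/2]$ and any $n$, every proper learner has $\mathbb E\,\mathcal R_{\rm test}(\hat f)\ge(9-c/\sqrt\nu)\,\varepsilon^2$ on some instance with $|\mathcal F|\le\sqrt\nu$.

### 3.3 Refined Measures of Misspecification

Call a norm $N$ on bounded random variables *admissible* if it depends only on the law of $|u|$, is monotone in $|u|$, and does not increase under conditional expectation. Examples are $\|\cdot\|_q$ and $\|\cdot\|_{(\nu)}$. For admissible $N$ and $N'$, let
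$$\kappa(N,N')=\sup\big\{N(g-\mathbb E[g\mid y]):\ N'(g)\le1\big\},$$
where the supremum is over all joint laws of $(g,y)$.

**Theorem 3.** Let $\mathcal F$ be finite, and impose only Assumption 2.1.

(a) For $\rho\in(0,1]$, put $\omega=(\log(|\mathcal F|/\delta)+\rho^{-1}\log^2n)/n$. There is an estimator such that, with probability at least $1-\delta$, for all admissible $N,N'$ with $\kappa(N,N')<\infty$,
$$N(\hat h-h_\star)\le(1+3\rho)\,\kappa(N,N')\min_{f\in\mathcal F}N'(f-h_\star)+\sup\{N(r):|r|\le9,\ \mathbb Er^2\le c\,\omega\}.$$

(b) For every $0\le\kappa'<\kappa(N,N')$ there is $\Delta>0$ such that, for every $n$ and every learner, some instance with two functions has
$$\mathbb E\,N(\hat h-h_\star)\ge\kappa'\min_{f\in\mathcal F}N'(f-h_\star)+\Delta.$$

For $N=N'=\|\cdot\|_{(\nu)}$ we have $\kappa\le2$, and the remainder is at most $c\sqrt{\nu\omega}$. Uniform approximation is therefore unnecessary. It suffices that one member of $\mathcal F$ be accurate under every allowed shift.

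For $N=N'=\|\cdot\|_q$ with $1\le q<\infty$, the remainder is at most $c\,\omega^{1/\max(q,2)}$. By conditioning on $y$, the factor $\kappa$ is the norm of $g\mapsto g-\mathbb Eg$ on $L_q[0,1]$. For $q>1$, Franchetti [1990] showed that this norm is
$$\max_{0\le a\le1}\big(a^{q-1}+(1-a)^{q-1}\big)^{1/q}\big(a^{1/(q-1)}+(1-a)^{1/(q-1)}\big)^{1-1/q}.$$

### 3.4 Computation

An *ERM oracle* receives losses $\ell_x:[-1,1]\to\mathbb R$ at finitely many points $x$ chosen by the learner. It returns a full description of a minimizer of $\sum_x\ell_x(f(x))$ over $\mathcal F$, breaking ties as it likes. The learner has no other access to $\mathcal F$. A *convex-loss* oracle accepts only convex $\ell_x$. This covers weighted least squares with arbitrary labels, as well as the Huber, quantile and $\varepsilon$-insensitive losses.

**Theorem 4.**

(a) Let $\nu\ge4$ and $0<\nu\varepsilon^2\le1$. For every learner that uses $n$ observations and $T$ calls to a convex-loss oracle, there is an instance with $\log|\mathcal F|\le c\,\nu\log^2(\nu nT)$ on which
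$$\Pr\big[\mathcal R_{\rm test}(\hat h)\ge\nu\varepsilon^2/64\big]\ge1/2.$$

(b) Suppose that nonconvex losses are allowed, $\mathcal F$ is finite and $\varepsilon$ is known. Then $T$ calls and $n\ge cT^3\log(T|\mathcal F|/\delta)$ observations give $\|\hat h-h_\star\|_{(\nu)}\le2\varepsilon+\sqrt{2\nu/T}$ with probability at least $1-\delta$.

If $T$ is polynomial in $n$, the statistical term of Theorem 1 tends to zero on the instances in (a). The obstacle is therefore computational.

Now let $x\in[-1,1]^d$ and $\mathcal F=\{x\mapsto\langle\theta,x\rangle:\|\theta\|_1\le1\}$. Here $\mathcal M(\gamma)\le d\log(3/\gamma)$ for $\gamma\le1$, so Theorem 1 attains a constant factor from $\operatorname{poly}(d,\nu,1/\varepsilon)$ observations. A *statistical query* of tolerance $\tau$ returns $\mathbb E\,\Psi(x,z)$ to within $\tau$, for a chosen function $|\Psi|\le1$ [Kearns, 1998].

**Theorem 5.**

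(a) For known $\varepsilon\in(0,1]$ and any integer $k\ge1$, a convex quadratic program on $n=\lceil c(d/\varepsilon)^{4k}\rceil$ observations gives $\mathcal R_{\rm test}(\hat f)\le49\,\nu^{1/k}\varepsilon^2$ with probability at least $0.9$.

(b) Let $A\ge2$, $0<\varepsilon\le1/(2A)$ and $s=\lfloor\log_2\nu\rfloor\le d$. Suppose $D=\lfloor s/(16A^2)-\log(3A)\rfloor\ge0$. Consider a learner whose only access to $P$ is through $T$ statistical queries of tolerance $\tau$, where
$$T/\tau^2\le\tfrac12(d/s)^{D+1}.$$
On some instance it has $\mathcal R_{\rm test}(\hat h)\ge(A-1)^2\varepsilon^2$ with probability at least $1/4$.

For $\nu\ge2$, taking $k=\lceil\log_2\nu\rceil$ in (a) gives a constant factor in time $(d/\varepsilon)^{O(\log\nu)}$. By (b), any fixed factor requires $T/\tau^2\ge d^{\Omega(\log\nu)}$ once $\nu$ is large and $d\ge\log_2^2\nu$.

## 4 Analysis Overview

This section explains the comparison argument, constructs the estimator, and proves Theorem 1 from two lemmas. Appendix A proves those lemmas and Lemma 3.1. Appendix B contains the remaining statistical proofs, and Appendix C the computational ones.

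### 4.1 Absorbing the Bias

Given a predictor $h$, write $t=h-f_\star$ and $u=h-h_\star$. Comparing the training risk of $h$ with that of $f_\star$ loses $\varepsilon^2$, which the shift then multiplies by $\nu$. We compare instead with
$$\Pi_{f_\star}h:=h-S_\varepsilon(h-f_\star).$$
This competitor is $f_\star$ plus a function bounded by $\varepsilon$, which absorbs as much of $t$ as it can. Since $|t-u|\le\varepsilon$, we have pointwise
$$S_\varepsilon(t)\,u\ge S_\varepsilon(t)^2,\qquad u^2-(u-S_\varepsilon(t))^2\ge S_\varepsilon(t)^2,\qquad|u|\le2\varepsilon+|S_\varepsilon(t)|.\tag{4.1}$$
If this correction barely improves the training risk of $h$, then $S_\varepsilon(t)$ is small in $L_2$, and no $\varepsilon^2$ has been lost. The exact constant will come from other corrections that depend on $t$.

### 4.2 A Substitute for Conditional Completeness

Let $\mathcal C\subset\mathcal F$ be finite, with a positive prior $\pi$. Let $\Lambda$ be a finite set of continuous functions $\lambda:[-2,2]\to[-1/4,1/4]$. Start from $W_1(f,\lambda)=\pi(f)/|\Lambda|$. For $i=1,\dots,n$:

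1. Put $G_i(x,p)=\sum_{f,\lambda}W_i(f,\lambda)\,\lambda(p-f(x))$.
2. Let $h_i(x)$ be the smallest root of $G_i(x,\cdot)$ in $[-1,1]$. If there is none, take $h_i(x)=-1$ when $G_i(x,\cdot)>0$, and $h_i(x)=1$ when $G_i(x,\cdot)<0$.
3. Set $W_{i+1}(f,\lambda)=W_i(f,\lambda)(1+Y_i)$, where $Y_i=\lambda\big(h_i(x_i)-f(x_i)\big)\,\big(h_i(x_i)-z_i\big)$.

The output is $\hat h=\frac1n\sum_ih_i$.

With the sample held fixed, let $\bar{\mathbb E}$ average over a uniform index $i$ and a fresh covariate $x$. For a reference $f\in\mathcal C$, write
$$u=h_i(x)-h_\star(x),\qquad t=h_i(x)-f(x),\qquad g=t-u=h_\star(x)-f(x).$$
Note that $\hat h-h_\star=\bar{\mathbb E}[u\mid x]$.

**Proposition 4.1.** With probability at least $1-\delta$, for all $f\in\mathcal C$ and $\lambda\in\Lambda$,
$$\bar{\mathbb E}[\lambda(t)u]\le8\,\bar{\mathbb E}[\lambda(t)^2]+\frac2n\log\frac{|\Lambda|}{\pi(f)\delta}.$$

Because $u^2-(u-16\lambda)^2=32(\lambda u-8\lambda^2)$, this says that no correction $16\lambda(t)$ lowers the training risk appreciably. It is the analogue of the basic inequality that conditional completeness provides for ERM.

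*Proof.* We have $|Y_i|\le1/2$, so the weights stay positive. Step 2 ensures $G_i(x,h_i(x))(h_i(x)-z)\le0$ for all $|z|\le1$. The total weight therefore never increases, and
$$\prod_i(1+Y_i)\le|\Lambda|/\pi(f).$$

Let $m_i$ be the expectation of $Y_i-2Y_i^2$ given the first $i-1$ observations. Since $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$, the variable $\prod_ie^{m_i}/(1+Y_i)$ has mean at most one. By Markov's inequality and a union bound, with probability at least $1-\delta$ it is at most $|\Lambda|/(\pi(f)\delta)$ for all $(f,\lambda)$.

Multiplying the two bounds gives $\sum_im_i\le2\log(|\Lambda|/(\pi(f)\delta))$. Finally, $\frac1n\sum_im_i\ge\bar{\mathbb E}[\lambda(t)u]-8\bar{\mathbb E}[\lambda(t)^2]$, because $(h_i-z)^2\le4$. ∎

As a first application, take $\mathcal C=\mathcal F$ finite, $\pi$ uniform and $\Lambda=\{S_\varepsilon/16\}$. By (4.1) and the convexity of $S_\varepsilon^2$, with probability at least $1-\delta$,
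$$\|S_\varepsilon(\hat h-f_\star)\|_2^2\le\frac{64\log(|\mathcal F|/\delta)}n,\qquad\|\hat h-h_\star\|_{(\nu)}\le2\varepsilon+8\sqrt{\frac{\nu\log(|\mathcal F|/\delta)}n}.\tag{4.2}$$

### 4.3 Proof of Theorem 1

For $0<e\le s$, define
$$\phi_{e,s}(t)=\operatorname{sign}(t)\Big(|t|+e-\frac{s^2}{|t|+e}\Big)_+.$$
This function is odd, nondecreasing and $2$-Lipschitz. Given $\nu$ and $e$, put
$$a=\min\{1/\nu,a_0\},\qquad\tau^2=4(1-a)(1-3a)e^2,\qquad M=8a^2(1-a)e^2.$$
Direct calculation gives
$$\tau^2+\nu M=\alpha(\nu)e^2,\qquad s_0^2:=\tau^2+M=4(1-a)^2(1-2a)e^2\in[e^2,4e^2].\tag{4.3}$$

**Lemma 4.2.** If $s\ge s_0$ and $|t-u|\le e$, then
$$(u^2-\tau^2)_+\le s^2-\tau^2+\phi_{e,s}(t)\,u.$$
Moreover, $|\phi_{e,s}(t)|\le8e/\nu+2|S_e(t)|$ for all $t$.

The second lemma is a standard bound for approximate interpolation [cf. Anthony and Bartlett, 2000].

**Lemma 4.3.** With probability at least $1-\delta$, every $f\in\mathcal F$ that is within $\gamma$ of $f_\star$ at $n$ independent covariates satisfies
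$$P(|f-f_\star|>3\gamma)\le8(\mathcal M(\gamma)+\log(2/\delta))/n.$$

**The estimator.** Let $\Gamma$ consist of the scales $\gamma=2^{-j}$, $-1\le j\le\lceil\log_2n\rceil$, with $\mathcal M(\gamma)<\infty$. For each $\gamma\in\Gamma$, take a minimal $\gamma$-cover $\mathcal C_\gamma\subset\mathcal F$ on the first $n$ covariates. Let $\mathcal C$ be their union, and let $\pi$ be the average of the uniform laws on the $\mathcal C_\gamma$.

Let $\Lambda$ consist of the functions $\zeta S_e$ and $\zeta\phi_{e,s}$. Here $e\le8$ and $s\in[e,2e]$ are positive multiples of $1/n$, and $\zeta=2^{-j}$ with $6\le j\le6+\lceil\log_2n\rceil$. On $[-2,2]$ both $S_e$ and $\phi_{e,s}$ are bounded by $10$, so these corrections are allowed. Also $\log|\Lambda|\le c\log n$.

Run the procedure of Section 4.2 on the last $n$ observations.

**Step 1: the good event.** Apply Lemma 4.3 at every scale with failure probability $\delta/(2|\Gamma|)$. Apply Proposition 4.1, conditionally on the first half of the sample, with failure probability $\delta/2$. The resulting event does not depend on $\nu$.

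Fix $\gamma\in\Gamma$ and put $\ell=(\mathcal M(\gamma)+\log(n/\delta))/n$. Let $f\in\mathcal C_\gamma$ cover $f_\star$, and let $e$ be $\varepsilon+3\gamma$ rounded up to a multiple of $1/n$. Then $P(|g|>e)\le c\ell$.

For $\phi=S_e$ or $\phi=\phi_{e,s}$, write $\|\phi\|^2=\bar{\mathbb E}\,\phi(t)^2$. Proposition 4.1 gives $\bar{\mathbb E}[\phi(t)u]\le8\zeta\|\phi\|^2+c\ell/\zeta$. Since $\ell\ge1/n$ and $\|\phi\|\le10$, the grid contains a $\zeta$ within a factor two of $\min\{2^{-6},\sqrt\ell/\|\phi\|\}$. Hence
$$\bar{\mathbb E}[\phi(t)u]\le c\big(\|\phi\|\sqrt\ell+\ell\big).\tag{4.4}$$

**Step 2: the unabsorbed error is small.** As in (4.1),
$$S_e(t)^2\le S_e(t)u+8\cdot\mathbf 1\{|g|>e\}.$$
Combining this with (4.4) gives $\|S_e\|^2\le c\ell$.

**Step 3: the exact constant.** Let $s$ be $s_0$ rounded up to a multiple of $1/n$. Then $s\in[e,2e]$ and $s^2-\tau^2\le M+c/n$. By Lemma 4.2 and Step 2, $\|\phi_{e,s}\|\le8e/\nu+c\sqrt\ell$.

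Use the first inequality of Lemma 4.2 on $\{|g|\le e\}$, and boundedness on the complement. With (4.4), this yields
$$\bar{\mathbb E}(u^2-\tau^2)_+\le M+c\big(e\sqrt\ell/\nu+\ell\big).$$
By Jensen's inequality, (2.1) and (4.3),
$$\|\hat h-h_\star\|_{(\nu)}^2\le\alpha(\nu)e^2+c\,e\sqrt\ell+c\,\nu\ell.\tag{4.5}$$

Since $\alpha(\nu)\ge1$, the right side is at most $(\sqrt{\alpha(\nu)}\,e+c\sqrt{\nu\ell})^2$. The first claim follows from $e\le\varepsilon+3\gamma+1/n$, after rounding an arbitrary $\gamma\le2$ up to $\Gamma$.

For finite $\mathcal F$, take $\gamma\le1/n$. Then use $ce\sqrt\ell\le3e^2/\nu+c^2\nu\ell$ and $\alpha(\nu)\le4-3/\nu$ in (4.5). ∎

## 5 Discussion

A learner can remove the part of the misspecification that appears as a conditional bias. In the worst case it cannot remove the centered part, and the size of that part is the optimal approximation factor. Removing the bias is statistically cheap, but convex-loss oracles cannot do it efficiently.

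Our results concern estimation of the regression function, and we have not treated other targets such as conditional densities. The proper factor is determined only in the limit $\nu\to\infty$. The computational lower bounds hold in the oracle and statistical query models, and do not apply to unrestricted algorithms.

## Appendix A: Proofs of the Technical Lemmas

### A.1 Proof of Lemma 4.2

By scaling, take $e=1$.

**A two-point bound.** For $b\in[0,1]$, let $U$ equal $2(1-b)$ with probability $b$ and $-2b$ otherwise. Then $\mathbb EU=0$. We claim that
$$\mathbb E(U^2-\tau^2)_+\le M.\tag{A.1}$$
With $\psi(b)=4b(1-b)^2$, the left side equals
$$(\psi(b)-b\tau^2)_++(\psi(1-b)-(1-b)\tau^2)_+.$$
Each term is at most $M$, by the identity
$$M+b\tau^2-\psi(b)=4(b-a)^2(2-2a-b)\ge0.\tag{A.2}$$
If both terms are positive, their sum is $4b(1-b)-\tau^2\le1-\tau^2\le M$, by (4.3). This proves (A.1).

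**The pointwise inequality.** By symmetry, assume $t\ge0$. If $t+1\le s$, then $\phi_{1,s}(t)=0$ and $|u|\le s$, so the inequality holds.

Otherwise, consider the convex function
$$\Phi(u)=(u^2-\tau^2)_+-(s^2-\tau^2)-\phi_{1,s}(t)u.$$
It satisfies $\Phi(t+1)=0$ and $\Phi(0)\le0$. If $t\ge1$, it follows that $\Phi\le0$ on $[t-1,t+1]$.

If $t<1$, take $b=(1-t)/2$, so that $U$ takes the values $t\pm1$. By (A.1), $\mathbb E\Phi(U)\le M-(s^2-\tau^2)\le0$. Hence $\Phi(t-1)\le0$, and convexity again gives $\Phi\le0$ on $[t-1,t+1]$.

**The size of $\phi$.** We have $s^2\ge4(1-a)^2(1-2a)\ge4-16a$. Therefore $\phi_{1,s}(1)=(4-s^2)_+/2\le8a\le8/\nu$. Monotonicity and the Lipschitz bound finish the proof. ∎

### A.2 Proof of Lemma 3.1

Apply Lemma 4.2 with $e=1$, $s=s_0$, $t=\beta$ and $u=\beta-g$. Since $\mathbb E[\phi_{1,s_0}(\beta)u]=0$, we get $\mathbb E(u^2-\tau^2)_+\le M$. The upper bound follows from (2.1) and (4.3).

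For equality, let $y$ be Bernoulli with mean $q=(1-1/\nu)/(1-a)\in[0,1]$. Given $y=1$, let $g=1$ with probability $a$, and $g=-1$ otherwise. Given $y=0$, let $g$ be a uniform sign.

The event $E=\{y=0\}\cup\{g=1\}$ has probability $1/\nu$, so $w=\nu\mathbf 1_E$ is a valid weight. It is a function of $(\beta,g)$, because $\beta=(2a-1)y$.

By (A.2), $\psi(a)=M+a\tau^2$. If $q<1$, then $a=a_0$, and so $M+\tau^2=1$. In either case,
$$\mathbb E[w(g-\beta)^2]=\nu\big(q\psi(a)+1-q\big)=\nu M+\tau^2=\alpha(\nu).\qquad∎$$

### A.3 Proof of Lemma 4.3

Let $\eta$ be the stated bound, and draw $n$ further covariates. If some $f$ violates the conclusion, a Chernoff bound shows that, with conditional probability at least $1/2$, at least $\eta n/2$ of the new points have $|f-f_\star|>3\gamma$.

Take a $\gamma$-cover on all $2n$ points, chosen without regard to their order. On the event just described, some center $f'$ has $|f'-f_\star|\le2\gamma$ at every original point and $|f'-f_\star|>2\gamma$ at $\eta n/2$ or more new points.

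Swap the two points in each of the $n$ pairs independently with probability $1/2$. For a fixed center, this pattern has probability at most $2^{-\eta n/2}$. The failure probability is therefore at most $2e^{\mathcal M(\gamma)}2^{-\eta n/2}\le\delta$. ∎

## Appendix B: Proofs of the Remaining Statistical Results

### B.1 Proof of Theorem 2 and Theorem 3(b)

**Construction.** Let $(g,\beta)$ satisfy $|g|\le1/2$ and $\mathbb E[g\mid\beta]=\beta$. Let $w(\beta,g)\ge0$ have mean one. Let $G(b,\cdot)$ be the quantile function of $g$ given $\beta=b$.

The covariate is $x=(b,k,v)$, with independent coordinates. Here $b$ has the law of $\beta$, the *block* $k$ is uniform on $[m]$, and $v$ is uniform on $[0,1)$. For $\sigma\in\{\pm1\}$ and $\theta\in[0,1)^m$, set
$$g_\theta(x)=G(b,\ v+\theta_k\bmod1),\qquad f_\sigma(x)=-\sigma b,\qquad h_\star=\sigma(g_\theta-b),\qquad\frac{dQ}{dP_x}=w(b,g_\theta).$$
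Let $z\in\{\pm1\}$ have conditional mean $h_\star$, and let $\mathcal F=\{f_1,f_{-1}\}$. Then $h_\star-f_\sigma=\sigma g_\theta$. For every $\theta$, and within every block, $(b,g_\theta)$ has exactly the law of $(\beta,g)$.

**The data hide $\sigma$.** Draw $\sigma$ and $\theta$ uniformly. The blocks of the $2n$ observed covariates are uniform and independent of $(\sigma,\theta)$. They are distinct with probability at least $1-2n^2/m$.

Condition on distinct blocks. Different observations then involve different shifts $\theta_k$. After averaging over its shift, each label is a uniform sign given its covariate, whatever $\sigma$ is. The law of the unlabeled points does not involve $\sigma$. Thus $\sigma$ remains uniform given the data, the learner's randomness and the shifts of the unseen blocks.

Let $\mathcal U$ be the union of the unseen blocks, so that $P_x(\mathcal U)\ge1-2n/m$.

**Theorem 2.** Use the extremal pair and weight of Section A.2, with $g$ scaled by $\varepsilon$. Averaging over $\sigma$,
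$$\mathbb E_\sigma\int_{\mathcal U}w\,\big(\hat h-\sigma(g_\theta-b)\big)^2\,dP_x\ge\int_{\mathcal U}w\,(g_\theta-b)^2\,dP_x=P_x(\mathcal U)\,\alpha(\nu)\,\varepsilon^2.$$
Taking $m$ large proves the theorem.

**Theorem 3(b).** Choose a pair with $N(g-\beta)>\kappa'N'(g)$, scaled so that $|g|\le1/2$, and take $w=1$. By monotonicity and the triangle inequality, the conditional expectation of $N(\hat h-h_\star)$ is at least $N((g_\theta-b)\mathbf 1_{\mathcal U})$.

Under $P_x$, the indicator $\mathbf 1_{\mathcal U}$ is independent of $g_\theta-b$. Conditioning on $g_\theta-b$ therefore bounds this norm below by $P_x(\mathcal U)N(g-\beta)$. Also $\min_fN'(f-h_\star)\le N'(g)$. Take $\Delta=\frac12(N(g-\beta)-\kappa'N'(g))$ and $m$ large. ∎

### B.2 Proof of Theorem 3(a)

Take knots at $0$ and at $\pm(1+\rho)^j/n$ for $j=0,1,\dots$, until $[-2,2]$ is covered. There are $K\le c\rho^{-1}\log n$ knots. Let $\chi_1,\dots,\chi_K$ be the associated piecewise linear hat functions, which sum to one. Any two points $t,t'$ in the support of one hat satisfy
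$$|t-t'|\le3\rho|t'|+2/n.\tag{B.1}$$

Run the procedure of Section 4.2 with $\mathcal C=\mathcal F$, a uniform prior, and
$$\Lambda=\Big\{\sum_k\lambda_k\chi_k:\ \lambda_k\in\tfrac1n\mathbb Z\cap[-\tfrac14,\tfrac14]\Big\}.$$
Then $\log|\Lambda|\le K\log n$.

Fix any $f\in\mathcal F$. Enlarge the space of $(i,x)$ by a feature $y$ that equals $k$ with conditional probability $\chi_k(t)$. Put $b=\bar{\mathbb E}[u\mid y]$ and $\beta=\bar{\mathbb E}[g\mid y]$. For $\lambda\in\Lambda$,
$$\bar{\mathbb E}[\lambda(t)u]=\bar{\mathbb E}[\lambda_yb],\qquad\bar{\mathbb E}[\lambda(t)^2]\le\bar{\mathbb E}[\lambda_y^2].$$
Choose $\lambda_y$ to be $b/16$, rounded toward zero to the grid. Then $\lambda_yb-8\lambda_y^2\ge b^2/32-8/n^2$, so Proposition 4.1 gives $\bar{\mathbb E}b^2\le c\,\omega$.

Since $\bar{\mathbb E}[t\mid y]=\beta+b$, we can write
$$u=-(g-\beta)+b+\big(t-\bar{\mathbb E}[t\mid y]\big).$$
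By (B.1),
$$|u|\le|g-\beta|+3\rho|\beta|+r,\qquad r:=4|b|+2/n.$$
Here $r\le9$ and $\bar{\mathbb E}r^2\le c\,\omega$.

By definition, $N(g-\beta)\le\kappa N'(g)$. Multiplying $g$ by an independent sign shows that $N(g)\le\kappa N'(g)$, and hence $N(\beta)\le\kappa N'(g)$. Finally, $N(\hat h-h_\star)\le N(u)$. The argument holds for every $f$ on the same event, so we may minimize over $f$. ∎

### B.3 Proof of Proposition 3.2

**(a)** Compute $\hat h$ as in (4.2) from the first half of the sample, with failure probability $\delta/2$. Let $\hat f\in\mathcal F$ minimize the empirical mean of $S_\varepsilon(\hat h-f)^2$ on the second half.

These variables lie in $[0,4]$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$, their empirical and population means agree up to a factor two and an additive $c\log(|\mathcal F|/\delta)/n$. Hence $\|S_\varepsilon(\hat h-\hat f)\|_2^2\le c\log(|\mathcal F|/\delta)/n$. Conclude from
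$$|\hat f-h_\star|\le3\varepsilon+|S_\varepsilon(\hat h-\hat f)|+|S_\varepsilon(\hat h-f_\star)|.$$

**(b)** Let $J=\lfloor\sqrt\nu\rfloor$, and let $x=(l,k,v)$ be uniform on $[J]\times[m]\times[0,1)$. Put $s_j(x)=1$ if $l=j$, and $s_j(x)=-1$ otherwise. The class consists of $f_j=(1-2/J)\varepsilon s_j$ for $j\in[J]$.

Let $\xi_\theta(x)=2(1-1/J)\varepsilon$ if $(v+\theta_k\bmod1)<1/J$, and $\xi_\theta(x)=-2\varepsilon/J$ otherwise. Instance $(j,\theta)$ has labels in $\{\pm1\}$ with mean $h_\star=s_j\xi_\theta$, so $|h_\star-f_j|=\varepsilon$. Its test law is $P_x$ conditioned on $\{l=j,\ \xi_\theta>0\}$, an event of mass $J^{-2}\ge1/\nu$.

Every $f_{j'}$ with $j'\ne j$ has test risk $(3-4/J)^2\varepsilon^2$. Draw $(j,\theta)$ uniformly. Since $\xi_\theta$ has mean zero over $\theta_k$, training data in distinct blocks are independent of $j$. The expected risk is therefore at least
$$(1-n^2/m)(1-1/J)(3-4/J)^2\varepsilon^2.$$
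Take $m$ large. ∎

## Appendix C: Proofs of the Computational Results

### C.1 Proof of Theorem 4(a)

Put
$$\eta=\varepsilon/2,\qquad p=2/\nu,\qquad H=\eta\sqrt{(1-p)/p},\qquad K=\lceil64\nu\log(20T)\rceil.$$
Then $\eta\le1/4$, $\eta\le H\le1$ and $\nu\varepsilon^2/16\le H^2\le\nu\eta^2/2$. Let $x$ be uniform on $[m]$, where $m=\lceil c_0(\nu n^2+K)\rceil$ for a large universal constant $c_0$.

**The hidden function.** Independently for each $x$, draw a uniform sign $\sigma_x$ and declare $x$ *special* with probability $p$. At special points, set $f_\star=h_\star=\sigma_xH$. Elsewhere, set $f_\star=\sigma_x\eta$ and $h_\star=-\sigma_x\eta$. Labels lie in $\{\pm1\}$, and $Q$ is uniform on the special points.

We have $|f_\star-h_\star|\le\varepsilon$. Over this random construction, $\mathbb E[f_\star(x)h_\star(x)]=pH^2-(1-p)\eta^2=0$.

Condition on a sample with distinct covariates. Observing the label $z$ at $x$ multiplies the prior at that point by $1+zh_\star(x)$. The values $f_\star(x)$ therefore remain independent with mean zero. Each of the values $\pm\eta$ keeps probability at least $(1-p)(1-\eta)/2\ge1/8$.

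**The decoys.** There is a four-wise independent distribution of $m$ uniform signs whose support $\mathcal S$ has size at most $cm^2$ [Alon et al., 1986]. We may assume $\mathcal S=-\mathcal S$. For $b\in\mathbb R^m$, the variable $\langle b,s\rangle$ has second moment $\|b\|_2^2$ and fourth moment at most $3\|b\|_2^4$. By Hölder's inequality, some $s\in\mathcal S$ therefore has
$$\langle b,s\rangle\le-\|b\|_2/\sqrt3.\tag{C.1}$$

Let $\mathcal F_0$ contain every function built in three steps:

1. Split $[m]$ into at most $K$ intervals.
2. On each interval, use $\eta s$ for some $s\in\mathcal S$.
3. Overwrite at most $K$ coordinates with values in $\{\pm\eta,\pm H\}$.

Then $\log|\mathcal F_0|\le cK\log m$, so $\mathcal F=\mathcal F_0\cup\{f_\star\}$ has the claimed size. The oracle returns the first minimizer in a fixed ordering of $\mathcal F_0$, unless $f_\star$ is strictly better.

**One query.** Fix a convex query $L(f)=\sum_x\ell_x(f(x))$. We claim that, conditionally on the sample,
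$$\Pr\Big[L(f_\star)<\min_{\mathcal F_0}L\Big]\le2e^{-K/(64\nu)}.\tag{C.2}$$
The proof separates large and small coefficients, as in Montgomery-Smith [1990].

Let $b_x$ be the slope of the line that agrees with $\ell_x$ at $\pm\eta$. By convexity, $\ell_x$ lies above this line outside $(-\eta,\eta)$. Let $I$ index the $K$ largest $|b_x|$, and put
$$\vartheta=\min_{x\in I}|b_x|,\qquad B^2=\sum_{x\notin I}b_x^2.$$

Scan $[m]$ from left to right, closing an interval as soon as its share of $B^2$ reaches $B^2/K$. Attach any final piece of zero mass to the last interval, and use a single interval if $B=0$. This gives at most $K$ intervals, on each of which $b\mathbf 1_{I^c}$ has norm at most $B/\sqrt K+\vartheta$. The squares of these norms sum to $B^2$, so the norms themselves sum to at least $(\sqrt KB-K\vartheta)_+$.

Define $f\in\mathcal F_0$ by using (C.1) on each interval. On $I$, let $f(x)$ minimize $\ell_x$ over $\{\pm\eta,\pm H\}$. Let $Z$ count the $x\in I$ with $f_\star(x)=\eta\operatorname{sign}(b_x)$, taking $\operatorname{sign}(0)=1$. At each such point, $f_\star$ loses at least $2\eta\vartheta$ to $f$. Hence
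$$L(f_\star)-L(f)\ge2\eta\vartheta Z+\frac\eta{\sqrt3}(\sqrt KB-K\vartheta)_++\sum_{x\notin I}b_xf_\star(x).$$

By Hoeffding's inequality, $Z\ge K/16$ except with probability $e^{-K/128}$. In that case the first two terms total at least $\eta\sqrt KB/8$. The last term falls below $-\eta\sqrt KB/8$ with probability at most $e^{-\eta^2K/(128H^2)}\le e^{-K/(64\nu)}$. This proves (C.2).

**All queries.** Run the learner against the oracle for $\mathcal F_0$. Its queries and its output $\hat h_0$ depend only on the sample and on its own randomness. By (C.2) and a union bound, the true run coincides with this run with conditional probability at least $9/10$.

For $c_0$ large, the covariates are distinct with probability at least $9/10$. Chernoff bounds also give the following two facts with joint probability at least $9/10$:

- The number of special points lies in $[pm/2,\,5pm/4]$.
- At least $pm/3$ unsampled special points satisfy $\sigma_x\hat h_0(x)\le0$.

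With probability at least $7/10$, all these events occur. Then $dQ/dP_x\le2/p=\nu$ and $\mathcal R_{\rm test}(\hat h)\ge\frac4{15}H^2\ge\nu\varepsilon^2/64$. Averaging over the construction yields a fixed instance with the required property. ∎

### C.2 Proof of Theorem 4(b)

Split the sample into $T$ batches and set $h_1=0$. In round $k$, let $f_k\in\mathcal F$ minimize the empirical square loss of
$$\Pi_fh_k=h_k-S_\varepsilon(h_k-f)$$
on batch $k$. This is one oracle call. Set $h_{k+1}=\Pi_{f_k}h_k$, which takes values in $[-1,1]$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all these empirical losses are accurate to within $1/(2T)$. Comparing with $\Pi_{f_\star}h_k$ and using (4.1),
$$\|h_{k+1}-h_\star\|_2^2\le\|h_k-h_\star\|_2^2-\|S_\varepsilon(h_k-f_\star)\|_2^2+1/T.$$
Sum over $k$ and use $\|h_1-h_\star\|_2\le1$. By convexity, $\hat h=\frac1T\sum_{k\le T}h_k$ satisfies $\|S_\varepsilon(\hat h-f_\star)\|_2^2\le2/T$. The last inequality of (4.1) completes the proof. ∎

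### C.3 Proof of Theorem 5(a)

Equip $\mathbb R^n$ with the empirical norm $\|\cdot\|_n$. Let $\mathsf P$ be the orthogonal projection onto the span of the monomials of degree $2k-1$, evaluated on the sample. Its rank is at most $d^{2k-1}$. Solve the joint least squares problem
$$(\hat f,\hat g)\in\arg\min_{f\in\mathcal F,\ g\in[-\varepsilon,\varepsilon]^n}\|\mathsf P(z-f-g)\|_n^2.$$

Put $t=\hat f-f_\star$. Since $(f_\star,g_\star)$ is feasible,
$$\|\mathsf P(t+\hat g-g_\star)\|_n\le\xi:=2\|\mathsf P(z-h_\star)\|_n.$$
We have $\mathbb E\xi^2\le4d^{2k-1}/n$. By Markov's inequality, $\xi\le(2\varepsilon)^k$ with probability at least $0.95$.

Let $\mu^{2k}$ be the empirical mean of $t^{2k}$. The vector $t^{2k-1}$ lies in the range of $\mathsf P$. Taking its inner product with $t+\hat g-g_\star$, and using $|t|\le2$, gives
$$\mu^{2k}\le2\varepsilon\mu^{2k-1}+2^{k-1}\xi\mu^k.$$
If $\mu>4\varepsilon$, this implies $\mu^k<2^k\xi\le(4\varepsilon)^k$, a contradiction. So $\mu\le4\varepsilon$.

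The polynomial $t^{2k}$ is a combination of at most $d^{2k}$ monomials, with total absolute coefficient at most $4^k$. Apply Hoeffding's inequality to each monomial. With probability at least $0.95$, the population and empirical means of $t^{2k}$ differ by at most
$$4^k\sqrt{2\log(40d^{2k})/n}\le(4\varepsilon)^{2k}.$$
Thus $\|t\|_{2k}\le6\varepsilon$, and
$$\mathbb E_Qt^2\le(\nu\,\mathbb Et^{2k})^{1/k}\le36\,\nu^{1/k}\varepsilon^2.$$
The triangle inequality and $|g_\star|\le\varepsilon$ give the claim. ∎

### C.4 Proof of Theorem 5(b)

We use the Fourier method of Blum et al. [1994], with a duality step in the manner of Dachman-Soled et al. [2015].

**A regression function with no low-degree part.** On the uniform cube $\{\pm1\}^s$, let
$$f(x)=\frac{A\varepsilon}s\sum_ix_i,\qquad r=S_{\varepsilon/2}(f).$$
Hoeffding's inequality gives $\|r\|_2\le\sqrt2A\varepsilon\,e^{-s/(16A^2)}$. By the choice of $D$, we get $e^D\|r\|_2\le\varepsilon/2$.

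Every polynomial $q$ of degree at most $D$ satisfies $\|q\|_2\le e^D\|q\|_1$ [O'Donnell, 2014, Theorem 9.22]. Hence $|\mathbb E[rq]|\le\frac\varepsilon2\|q\|_1$. By the Hahn–Banach theorem, there is a function $r'$ with $|r'|\le\varepsilon/2$ whose Fourier coefficients agree with those of $r$ through degree $D$.

Put $h=r-r'$. It has no Fourier mass at degrees up to $D$, and
$$|h-f|\le\varepsilon,\qquad|h|\le1,\qquad h(1,\dots,1)\ge(A-1)\varepsilon.$$

**The instances.** Let $x$ be uniform on $\{\pm1\}^d$. Draw a uniform sign $\sigma$ and a uniform set $I\subset[d]$ of size $s$. Let $z\in\{\pm1\}$ have conditional mean $\sigma h(x_I)$, which is within $\varepsilon$ of a member of $\mathcal F$. Let $Q$ be the law of $x$ given $x_I=(1,\dots,1)$. Its density ratio is at most $2^s\le\nu$.

**The queries.** Write a query as $\Psi(x,z)=\Psi_0(x)+z\Psi_1(x)$, where $|\Psi_1|\le1$. Its mean is $\mathbb E\Psi_0+\sigma\,\mathbb E[\Psi_1h(x_I)]$. By Cauchy–Schwarz and Parseval,
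$$\mathbb E_I\big(\mathbb E_x[\Psi_1h(x_I)]\big)^2\le\sum_{|U|>D}\widehat\Psi_1(U)^2\,\Pr[U\subset I]\le(s/d)^{D+1}.$$

Let the oracle answer $\mathbb E\Psi_0$ whenever this is within tolerance, and the exact mean otherwise. The run in which every answer is $\mathbb E\Psi_0$ is independent of $(I,\sigma)$. By Markov's inequality and a union bound, with probability at least $1/2$ it is the true run for both signs.

Under $Q$, the two regression functions are the constants $\pm h(1,\dots,1)$. Any fixed output therefore has test risk at least $(A-1)^2\varepsilon^2$ for one of the signs. The learner fails with probability at least $1/4$ on average over $(I,\sigma)$, and hence on some fixed instance. ∎
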